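# Data-Enabled Output-Feedback Predictive Control Within an Explicit Margin of the Model-Based Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for predictive control from noisy input–output data usually hold for sufficiently small noise and do not say how much is lost by not knowing the plant. We bound this loss for controllable and observable linear plants of known order under compact polytopic input and output constraints. Noise is measured by a bound $\bar e$ on a normalized one-step residual, which covers bounded process and measurement noise. The quality of the data enters through one number $\Delta$, computed from a singular value of the data, an offline noise bound, and the size of the constraints. Let $e^\star$ be the largest noise level that a controller with the exact model can tolerate from rest. Whenever $\bar e+2\Delta<e^\star$, a modification of the DeoPC scheme of Li, Shi, and Shi is recursively feasible, satisfies the constraints, and is input-to-state stable with respect to the online noise alone. Its region of attraction and its peak gain can be made arbitrarily close to the best model-based region at noise level $\bar e+2\Delta$ and to $1/(e^\star-2\Delta)$, or better. No controller has a gain below $1/e^\star$, and a loss of order $\Delta$ in the region bound is unavoidable in general. The design uses offline polytope projections. A variant of polynomial size retains, for small noise, the maximal noise-free region up to a loss linear in the noise.

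## I. Introduction

Data-enabled predictive control [2] computes constrained inputs from a recorded trajectory of an unknown plant. Li, Shi, and Shi [1] recently introduced an output-feedback version, DeoPC, whose cost acts on a state estimate built from past inputs and outputs. Their main result [1, Thm. 3] gives recursive feasibility, constraint satisfaction, and practical exponential stability under bounded process and measurement noise.

That result is local. Feasibility is proved by keeping the whole candidate prediction in a ball inside the constraints, and the admissible Lyapunov level is at most a constant times the squared tightening margin. The margin, the tolerable noise, and the ultimate bound depend on unspecified constants of the plant. For unstable plants, the perturbation constants in the proof also grow exponentially with the record length.

Other guarantees for noisy input–output data fall into two groups. The first proves practical stability for small measurement noise under input constraints only [3]–[6]. Obtaining the resulting constants from data is raised as a question in [5]. The second enforces output constraints. The tightenings in [7], [8] involve system constants that must be supplied or estimated separately. Wang and Angeli [9] compute their design from noisy data, for measurement noise only and, in the input–output case, for single-input single-output plants. Nguyen [10] certifies a reference governor for a stable loop under a contraction condition. These works give sufficient conditions. Comparisons with a model-based optimum are available for the cost of linear controllers under small model errors [11], [12]. We know of no such comparison, from noisy input–output data, for the region of attraction, the tolerable noise, or the peak gain.

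This paper makes that comparison against all causal controllers, for plants of known order with compact polytopic constraints. The contributions are the following.

1. We keep the DeoPC cost, predict with a one-step predictor, and replace the tightening by one constraint on the first input. A condition that can be checked from the data and the noise bounds gives recursive feasibility, constraint satisfaction, and input-to-state stability (**Theorem 1**). It holds for all horizons and weights, and offline noise causes no offset.
2. If $\bar e+2\Delta<e^\star$, a finite algorithm meets this condition. Its region approaches a set lying between the optimal model-based regions at levels $\bar e+2\Delta$ and $\bar e$, and its gain approaches $1/(e^\star-2\Delta)$ (**Theorem 2**). The noise need not be small. These bounds are optimal up to the shift $2\Delta$, which in the region bound cannot be replaced by $\Delta/60$ (**Theorem 3**). Optimality here refers to the residual noise class of Section II-A. For the noise class of [1], we obtain the maximal noise-free region up to a linear loss, which every plant incurs when both noises are present (**Corollary 1**).
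3. We give two implementations. One avoids polytope projections at the price of near-optimal constants (**Corollary 3**). The other uses no noise bound (**Corollary 4**).

The design uses established tools: maximal invariant sets [13], contractive sets [14], their relation to peak gains [15], first-step constraints [16], and backward reachable sets, which are computed from data in [17]. Lemma 5 adapts an argument of Liu and Ozay [18], and our scaling rule resembles the zooming of [19]. Stability of the extra modes of minimum-norm predictors is known [20], [21], and perturbations of behaviors and predictors are studied in [22]–[24]. The new step is Lemmas 3 and 4. They show that, after normalization, the true and estimated plants can be exchanged in either direction at the price of the same additive shift $\Delta$ of the noise level.

Section II states the problem, Section III gives the design, and Section IV proves its properties. Implementations and analytic examples follow in Sections V and VI, and Section VII concludes. Two lemmas are proved in the Appendix.

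*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $z_{[a,b]}=\operatorname{col}(z_a,\dots,z_b)$. $H_j(z)$ is the Hankel matrix of depth $j$, $\sigma_r(M)$ is the $r$th largest singular value, and $M_r^\dagger$ is the pseudoinverse of a rank-$r$ truncated SVD. Sums of sets are Minkowski sums. The gauge of a convex set is $|x|_{\mathcal X}=\inf\{t>0:x\in t\mathcal X\}$.

## II. Preliminaries and Problem Formulation

As in [1], the plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $y_k\in\mathbb R^p$. It is controllable and observable, its order $n$ is known, and its matrices are unknown. The signal $z_k=\operatorname{col}(u_k,y_k)$ must stay in $\mathcal Z=\mathcal U\times\mathcal Y$ for $k\ge0$, where $\mathcal U$ and $\mathcal Y$ are compact polytopes with the origin in their interiors.

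Fix $T$ at least equal to the lag of (1), let $L=T+1$, and write
$$\xi_k=z_{[k-T,k-1]},\qquad \phi_k=\operatorname{col}(\xi_k,u_k),\qquad \zeta_k=\operatorname{col}(\phi_k,y_k).$$
Then $\xi_{k+1}=f(\phi_k,y_k)$, where the linear map $f$ deletes the oldest sample. The samples of $\xi_0$ lie in a known compact polytope $\mathcal Z_0\supseteq\mathcal Z$. Let $\Xi$ be the $T$-fold product of $\mathcal Z_0$, and let $\bar z=\max\{\|\zeta\|:\zeta\in\Xi\times\mathcal Z\}$. A *controller* is any rule that determines $u_k$ from $\xi_0,z_0,\dots,z_{k-1}$.

### A. Noise Model

Let $\mathcal B_j$ be the space of noise-free trajectories of length $j$. Both $\mathcal B_L$ and $\mathcal A=\mathcal B_T\times\mathbb R^m$ have dimension $r=mL+n$. Let $F$ be the matrix that vanishes on $\mathcal B_T^\perp$ and satisfies $x_k=F\xi_k$ along noise-free trajectories. Put
$$\Theta=[\,CF\ \ D\,],\qquad G=(I+\Theta\Theta^\top)^{1/2}.$$
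Then $\mathcal B_L=\{\operatorname{col}(\phi,\Theta\phi):\phi\in\mathcal A\}$, and $\Theta$ vanishes on $\mathcal A^\perp$. Every signal defines a *residual* $e_k$ through
$$y_k=\Theta\phi_k+Ge_k. \tag{2}$$
The rows of $G^{-1}[-\Theta\ \ I]$ are orthonormal, so $\|e_k\|$ is the distance $d(\zeta_k)$ from $\zeta_k$ to the graph of $\Theta$.

An offline record $z^{\rm d}$ of length $T_{\rm d}$ is given. Write $H=H_L(z^{\rm d})=\operatorname{col}(Z,Y)$, where $Y$ holds the last $p$ rows.

**Assumption 1.** Online, $\|e_k\|\le\bar e$ for $k\ge0$. Offline, $\|H-H^0\|\le\delta$ for some matrix $H^0$ with columns in $\mathcal B_L$, and $\sigma:=\sigma_r(Z)>0$.

The matrix $H^0$ need not be Hankel. The quality of the data is measured by
$$\Delta=\sqrt2\,\bar z\,\delta/\sigma. \tag{3}$$
The next lemma relates Assumption 1 to the setting of [1].

**Lemma 1.** There are $c_1,c_2,c_3>0$, depending only on the plant and $T$, with the following properties.

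1. If $\|w_k\|\le\bar w$ and $\|v_k\|\le\bar v$ for all $k$, then the two noise bounds of Assumption 1 hold with
$$\bar e=\sqrt L\Big(\bar v+\bar w\sum_{i=0}^{T-1}\|CA^i\|\Big),\qquad \delta=\sqrt{T_{\rm d}}\,\bar e. \tag{4}$$
If also $H_{L+n}(u^{\rm d})$ has full row rank and smallest singular value $\sigma_{\rm d}$, then $\sigma\ge c_1\sigma_{\rm d}-c_2\sqrt{T_{\rm d}}\,\bar e$.
2. Conversely, if $\xi_0\in\mathcal B_T$ and $\|e_k\|\le\bar e$ for $k\ge 0$, then each $\zeta_k$ is within $(L^2+1)\bar e$ of $\mathcal B_L$, and $(z_k)_{k\ge0}$ is a trajectory of (1) with $\|w_k\|,\|v_k\|\le c_3\bar e$.

### B. Model-Based Limits

Let $\pi$ be the projection $\operatorname{col}(\xi,u)\mapsto\xi$. For a set $\mathcal X$ of windows and $s\ge0$, define
$$\mathcal C(\mathcal X,s)=\{\phi\in\Xi\times\mathcal U:\ y\in\mathcal Y\text{ and }f(\phi,y)\in\mathcal X\text{ for all }y\in\Theta\phi+sG\mathbb B\}. \tag{5}$$
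This set increases with $\mathcal X$ and decreases with $s$. Using the same point of $\mathbb B$ in both terms shows that, for $t\in[0,1]$,
$$t\,\mathcal C(\mathcal X_1,s_1)+(1-t)\,\mathcal C(\mathcal X_2,s_2)\subseteq\mathcal C\big(t\mathcal X_1+(1-t)\mathcal X_2,\ ts_1+(1-t)s_2\big). \tag{6}$$

Let $\mathcal S(s)$ be the set of $\xi_0\in\Xi$ from which some controller, which may depend on the plant, satisfies the constraints for all residuals with $\|e_k\|\le s$. The *safe pairs* of a window and an input form the set $\mathcal M(s)=\mathcal C(\mathcal S(s),s)$.

Restarting a safe controller after one step shows that $\mathcal S(s)=\pi\mathcal M(s)$. Moreover, $\mathcal S(s)$ contains every $\mathcal X$ with $\mathcal X\subseteq\pi\mathcal C(\mathcal X,s)$; see also [13]. This inclusion passes to the closed convex hull of $\mathcal X$, so $\mathcal S(s)$ and $\mathcal M(s)$ are compact and convex. The *noise tolerance* of the plant is
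$$e^\star=\sup\{s\ge0:\ 0\in\mathcal M(s)\}. \tag{7}$$

**Lemma 2.** We have $0<e^\star<\infty$ and $0\in\operatorname{int}\mathcal S(0)$. For each $s\in[0,e^\star)$:

1. $(1-s/e^\star)\,\mathcal M(0)\subseteq\mathcal M(s)$;
2. there are $\lambda\in(0,1)$ and a compact convex $\Omega$ with $0\in\operatorname{int}\Omega$ such that $\Omega\subseteq\pi\mathcal C(\lambda\Omega,s)$ and $0\in\mathcal C(\lambda\Omega,s)$.

### C. Problem Formulation

**Problem 1.** From the offline record, design a predictive controller with the state-weighted cost of [1] that is recursively feasible, satisfies the constraints, and is stable. Bound its loss in region of attraction, tolerable noise, and peak gain relative to controllers that know the plant.

## III. Controller Design

### A. One-Step Predictor

Define
$$\hat\Theta=YZ_r^\dagger,\qquad \hat G=(I+\hat\Theta\hat\Theta^\top)^{1/2},\qquad \hat e_k=\hat G^{-1}(y_k-\hat\Theta\phi_k). \tag{8}$$
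Then $\|\hat e_k\|$ is the distance $\hat d(\zeta_k)$ to the graph of $\hat\Theta$. Let $\hat{\mathcal C}$ be the operator (5) with $(\hat\Theta,\hat G)$ in place of $(\Theta,G)$. It satisfies (6). It also maps polytopes to polytopes, since robustness to $s\hat G\mathbb B$ moves each facet by a multiple of $s$.

**Lemma 3.** Under Assumption 1, every vector $\zeta$ satisfies
$$|d(\zeta)-\hat d(\zeta)|\le\Delta\,\|\zeta\|/\bar z. \tag{9}$$

*Proof.* The *gap* between two subspaces is the norm of the difference of their orthogonal projectors. If the dimensions are equal, it equals the largest distance from a unit vector of either subspace to the other subspace [26, Ch. 2].

Let $V_r$ hold the right singular vectors of $Z$ used in (8). Put $\hat{\mathcal A}=\operatorname{im}ZV_r$ and $\hat{\mathcal B}=\operatorname{im}HV_r$. Both matrices have $r$ columns and smallest singular value at least $\sigma$. A unit vector of $\hat{\mathcal B}$ is thus $HV_rg$ with $\|g\|\le1/\sigma$, and it lies within $\delta/\sigma$ of $H^0V_rg\in\mathcal B_L$. Hence the gap between $\hat{\mathcal B}$ and $\mathcal B_L$ is at most $\delta/\sigma$. The same argument without the last $p$ rows applies to $\hat{\mathcal A}$ and $\mathcal A$.

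Let $\mathcal V$ and $\hat{\mathcal V}$ be the orthogonal complements of the two graphs. Both have dimension $p$. Take a unit vector $a=\operatorname{col}(-\hat\Theta^\top b,b)\in\hat{\mathcal V}$. Its first block lies in $\hat{\mathcal A}$. It is orthogonal to $\hat{\mathcal B}$, because $YV_r=\hat\Theta ZV_r$.

The graph of $\Theta$ is the orthogonal sum of $\mathcal B_L$ and $\mathcal A^\perp\times\{0\}$. By the two gap bounds, the projection of $a$ onto each summand has norm at most $\delta/\sigma$. So the gap between $\hat{\mathcal V}$ and $\mathcal V$ is at most $\sqrt2\,\delta/\sigma$. Since $d$ and $\hat d$ are the norms of the projections onto these spaces, (9) follows. ∎

**Lemma 4.** Under Assumption 1, for every set $\mathcal X$ and every $s\ge0$,
$$\mathcal C(\mathcal X,s+\Delta)\subseteq\hat{\mathcal C}(\mathcal X,s),\qquad \hat{\mathcal C}(\mathcal X,s+\Delta)\subseteq\mathcal C(\mathcal X,s).$$

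*Proof.* If $\Delta=0$, then $d=\hat d$ and the operators coincide. Let $\Delta>0$ and $\phi\in\mathcal C(\mathcal X,s+\Delta)$. It suffices to show that $d(\zeta)>s+\Delta$ implies $\hat d(\zeta)>s$ for every $\zeta=\operatorname{col}(\phi,y)$.

Write $d(\zeta)=t(s+\Delta)$ with $t>1$, and $y=\Theta\phi+tg$. Both $\Theta\phi+g$ and $\Theta\phi-g$ lie in $\mathcal Y$, so $\|g\|\le\max_{y'\in\mathcal Y}\|y'\|<\bar z$. Therefore $\|\zeta\|\le\bar z+(t-1)\|g\|<t\bar z$, and (9) gives
$$\hat d(\zeta)>t(s+\Delta)-t\Delta\ge s.$$
The second inclusion follows by symmetry. ∎

### B. Optimization Problem

Let $\hat x_k=\hat E\xi_k$ be the subspace state estimate of [1, Sec. III-A]. Theorems 1 and 2 hold for any matrix $\hat E$. Choose $N\ge1$, $Q,P\succeq0$, and $R\succ0$. At time $k$, the controller applies the first optimal input of
$$\begin{aligned}\min\ &\sum_{i=0}^{N-1}\big(\|\hat E\xi_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\big)+\|\hat E\xi_{N|k}\|_P^2\\ \text{s.t. }&y_{i|k}=\hat\Theta\phi_{i|k},\quad \xi_{i+1|k}=f(\phi_{i|k},y_{i|k}),\\ &u_{i|k}\in\mathcal U,\quad y_{i|k}\in\mathcal Y,\quad i=0,\dots,N-1,\\ &\xi_{0|k}=\xi_k,\quad \phi_{0|k}\in\mathcal D_k,\end{aligned} \tag{10}$$
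where $\phi_{i|k}=\operatorname{col}(\xi_{i|k},u_{i|k})$ and $\mathcal D_k$ is defined next.

### C. Certificate

Fix margins $0\le s\le s_0$ with $s_0>0$, a rate $\rho\in(0,1)$, and an integer $k_0\ge0$. A *certificate* is a family of compact convex sets $\mathcal K_0,\dots,\mathcal K_{k_0}$ such that, with $\Omega_j=\pi\mathcal K_j$,
$$0\in\mathcal K_0\subseteq\hat{\mathcal C}(\rho\Omega_0,s_0),\qquad \mathcal K_j\subseteq\hat{\mathcal C}(\Omega_{j-1},s)\quad(j\ge1). \tag{11}$$
For $k<k_0$, set $\mathcal D_k=\mathcal K_{k_0-k}$. At time $k_0$, choose any $\theta_{k_0}\in[0,1]$ with $\xi_{k_0}\in\theta_{k_0}\Omega_0$. For $k\ge k_0$, set
$$\mathcal D_k=\theta_k\mathcal K_0,\qquad \theta_{k+1}=\rho\max\{\theta_k,\ \|\hat e_k\|/s_0\}. \tag{12}$$
A small $s$ gives a large region, and a large $s_0$ gives a small gain.

**Algorithm 1.**

*Input:* the record, $n$, $T$, the sets $\mathcal Z$ and $\mathcal Z_0$, the cost, and $s,s_0,\rho,k_0$.

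*Offline phase*

1. Compute $\hat\Theta$ and $\hat G$ by (8).
2. Starting from $\mathcal P_0=\Xi$, compute $\mathcal P_{i+1}=\pi\hat{\mathcal C}(\rho^2\mathcal P_i,s_0)$ until $\rho\mathcal P_i\subseteq\mathcal P_{i+1}$. Set $\mathcal K_0=\hat{\mathcal C}(\rho^2\mathcal P_i,s_0)$ and check that $0\in\mathcal K_0$.
3. Set $\mathcal K_j=\hat{\mathcal C}(\Omega_{j-1},s)$ for $j=1,\dots,k_0$.

*Online phase*

4. At each time $k$, form $\mathcal D_k$, solve the quadratic program (10), and apply its first input.

## IV. Theoretical Properties

We first show that any certificate gives the closed-loop guarantees. We then show that Algorithm 1 finds a nearly optimal one, and finally prove lower bounds.

### A. Closed-Loop Guarantees

**Theorem 1.** Let Assumption 1 hold. Suppose that a certificate is given with $\bar e+\Delta\le s\le s_0$ and $s_0>\Delta$, and that $\xi_0\in\Omega_{k_0}$. Then (10) is feasible and $z_k\in\mathcal Z$ for all $k\ge0$. With $\gamma=1/(s_0-\Delta)$ and
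$$\beta_k=\max\Big\{\rho^{k-k_0}\theta_{k_0},\ \gamma\max_{k_0\le i\le k}\rho^{k-i}\|e_i\|\Big\},$$
we have, for all $k\ge k_0$,
$$|z_k|_{\mathcal Z}\le\beta_k,\qquad \|\xi_k\|\le\bar z\beta_k,\qquad \|\hat x_k\|\le\bar z\|\hat E\|\beta_k. \tag{13}$$

*Proof.* *Part I: feasibility.* By (11), each pair in $\bigcup_j\mathcal K_j$ has its input in $\mathcal U$, its predicted output in $\mathcal Y$, and its predicted successor in $\bigcup_j\Omega_j$. A prediction that starts in this union can therefore be continued indefinitely. Since $\theta\mathcal K_0\subseteq\mathcal K_0$ for $\theta\in[0,1]$, problem (10) is feasible whenever $\xi_k\in\pi\mathcal D_k$ and, for $k\ge k_0$, $\theta_k\le1$. We verify these conditions by induction.

*Part II: $k<k_0$.* Let $j=k_0-k$ and $\xi_k\in\Omega_j$. By Lemma 4, $\phi_k\in\mathcal K_j\subseteq\mathcal C(\Omega_{j-1},\bar e)$. Hence $z_k\in\mathcal Z$ and $\xi_{k+1}\in\Omega_{j-1}$. In particular $\xi_{k_0}\in\Omega_0$, so $\theta_{k_0}$ exists.

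*Part III: $k\ge k_0$.* Let $\xi_k\in\theta_k\Omega_0$ with $\theta_k\le1$, and put $\vartheta_k=\max\{\theta_k,\|\hat e_k\|/s_0\}$. Then $\phi_k\in\vartheta_k\mathcal K_0$ and $\|\hat e_k\|\le\vartheta_ks_0$. Dividing by $\vartheta_k$ and using (11) gives
$$\zeta_k\in\vartheta_k(\Xi\times\mathcal Z),\qquad \xi_{k+1}\in\rho\vartheta_k\Omega_0=\theta_{k+1}\Omega_0.$$
This also holds if $\vartheta_k=0$, since then $\zeta_k=0$.

If $\vartheta_k>\theta_k$, then (9) yields $s_0\vartheta_k=\|\hat e_k\|\le\|e_k\|+\Delta\vartheta_k$. In all cases, therefore,
$$\vartheta_k\le\max\{\theta_k,\gamma\|e_k\|\}\le1,$$
where we used $\gamma\bar e\le1$. Thus $z_k\in\mathcal Z$ and $\theta_{k+1}=\rho\vartheta_k\le1$, which closes the induction. Iterating gives $\vartheta_k\le\beta_k$, and (13) follows. ∎

**Remark 1.** If the online residual tends to zero, so do $z_k$ and $\hat x_k$, although the offline data are noisy. The physical state differs from $F\xi_k$ by a fixed linear function of the last $T$ noise samples, so (13) bounds it as well. For $\xi_0\in\Omega_0$, the choice $k_0=0$ and $\theta_0=|\xi_0|_{\Omega_0}$ gives an estimate of the form in [1, Thm. 3].

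### B. Comparison With the Model-Based Limits

**Lemma 5.** Let Assumption 1 hold. Let a compact convex $\mathcal K_0$ satisfy the first condition in (11), and let $\Xi\subseteq\alpha\Omega_0$ with $\alpha>1$. Put $\kappa=(\alpha-1)/(\alpha-\rho)\in(0,1)$. For any $s\in[0,s_0]$, the sets of Step 3 satisfy $(1-\kappa^j)\mathcal M(s+\Delta)\subseteq\mathcal K_j$.

*Proof.* Write $\mathcal M$ and $\mathcal S$ for the sets at level $s+\Delta$, which we may assume nonempty. We prove by induction that
$$(1-\kappa^j)\mathcal M+\kappa^j\mathcal K_0\subseteq\mathcal K_j.$$
This suffices because $0\in\mathcal K_0$. The case $j=0$ is trivial.

Let $j\ge1$ and $\mu=\kappa^{j-1}$. Lemma 4 gives $\mathcal M\subseteq\hat{\mathcal C}(\mathcal S,s)$. By (6), the left-hand side lies in $\hat{\mathcal C}(\mathcal X,s)$ with $\mathcal X=(1-\kappa\mu)\mathcal S+\kappa\mu\rho\,\Omega_0$. Since $\mathcal S\subseteq\alpha\Omega_0$ and $(1-\kappa)\alpha+\kappa\rho=1$,
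$$\mathcal X\subseteq(1-\mu)\mathcal S+\mu\big((1-\kappa)\alpha+\kappa\rho\big)\Omega_0=(1-\mu)\mathcal S+\mu\Omega_0.$$
The last set lies in $\Omega_{j-1}$ by the induction hypothesis. ∎

We can now state the main result.

**Theorem 2.** Let Assumption 1 hold with
$$\bar e+2\Delta<e^\star.$$
Set $s=\bar e+\Delta$ and choose any $s_0\in(s,\,e^\star-\Delta)$. There is $\rho_\star\in(0,1)$, and for each $\rho\in[\rho_\star,1)$ there is $\kappa\in(0,1)$, such that the following hold for every $k_0$.

1. The offline phase of Algorithm 1 terminates with a polytopic certificate, and
$$(1-\kappa^j)\,\mathcal M(\bar e+2\Delta)\ \subseteq\ \mathcal K_j\ \subseteq\ \mathcal M(\bar e),\qquad j=0,\dots,k_0. \tag{14}$$
2. For every $\xi_0\in(1-\kappa^{k_0})\,\mathcal S(\bar e+2\Delta)$, the closed loop is recursively feasible, satisfies the constraints, and obeys (13). The gain $\gamma=1/(s_0-\Delta)$ tends to $1/(e^\star-2\Delta)$ as $s_0\uparrow e^\star-\Delta$.

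The numbers $\rho_\star$ and $\kappa$ depend on the record, the noise bounds, and $s_0$ only through an upper bound $e'<e^\star$ on $s_0+\Delta$.

*Proof.* Take $\lambda$ and $\Omega$ from Lemma 2 at level $e'$, and let $\rho_\star=\sqrt\lambda$. For $\rho\ge\rho_\star$, Lemma 4 gives
$$\Omega\subseteq\pi\hat{\mathcal C}(\rho^2\Omega,s_0),\qquad 0\in\hat{\mathcal C}(\rho^2\Omega,s_0).$$
By monotonicity, the polytopes $\mathcal P_i$ decrease and all contain $\Omega$. Their intersection $\mathcal P_\infty$ is compact and convex with the origin in its interior. Hence $\rho^{-1}\mathcal P_\infty$ is a neighborhood of $\mathcal P_\infty$, and by compactness it contains $\mathcal P_i$ for large $i$. For such $i$ we have $\rho\mathcal P_i\subseteq\mathcal P_\infty\subseteq\mathcal P_{i+1}$, so Step 2 stops.

At termination, $\Omega_0=\mathcal P_{i+1}\supseteq\Omega$, $\rho^2\mathcal P_i\subseteq\rho\Omega_0$, and $0\in\mathcal K_0$. Thus (11) holds.

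Choose $\alpha>1$ with $\Xi\subseteq\alpha\Omega$. Lemma 5 gives the left inclusion in (14), with $\kappa$ determined by $\Xi$, $\Omega$, and $\rho$.

For the right inclusion, Lemma 4 gives $\mathcal K_0\subseteq\mathcal C(\Omega_0,\bar e)$. Hence $\Omega_0\subseteq\mathcal S(\bar e)$ and $\mathcal K_0\subseteq\mathcal M(\bar e)$. Since $\mathcal K_j\subseteq\mathcal C(\Omega_{j-1},\bar e)$, induction extends this to all $j$. Statement 2 follows by projecting (14) and applying Theorem 1. ∎

**Remark 2.** By Lemma 1, $\Delta\to0$ as $\sigma_{\rm d}/\sqrt{T_{\rm d}}\to\infty$ at fixed noise. Strong excitation therefore covers every noise level below $e^\star$. There is a trade-off in $s_0$: as it approaches $e^\star-\Delta$, the numbers $\rho_\star$ and $\kappa$ may approach one, and (12) leaves less freedom to the cost.

We now return to the noise class of [1]. Let $\mathcal X_\infty$ be the set of states from which the noise-free plant can satisfy the constraints forever. It is closed and convex, bounded by observability, and a neighborhood of the origin by controllability. Moreover,
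$$\mathcal S(0)\cap\mathcal B_T=\{\xi\in\Xi\cap\mathcal B_T:F\xi\in\mathcal X_\infty\}. \tag{15}$$

**Corollary 1.** Let $\|w_k\|\le\bar w$ and $\|v_k\|\le\bar v$ offline and online. Take $\bar e$, $\delta$, and $\sigma_{\rm d}>0$ as in Lemma 1, and put $\varepsilon=\bar e\,(1+\sqrt{T_{\rm d}}/\sigma_{\rm d})$.

1. For each $\gamma>1/e^\star$ there are $c>1$ and $\rho\in(0,1)$, independent of the noise, the record, and $T_{\rm d}$, with the following property. Suppose that $0<c\varepsilon<1$, and run Algorithm 1 with $s=\bar e+\Delta$, $s_0=1/\gamma+\Delta$, and $k_0\ge c\log(1/\varepsilon)$. Then the conclusions of Theorem 1 hold for every initial window generated by (1) with
$$\xi_0\in(1-c\varepsilon)\,\Xi,\qquad x_0\in(1-c\varepsilon)\,\mathcal X_\infty.$$
2. There is $c'>0$, depending only on the plant and $\mathcal Z$, with the following property. If a controller satisfies the constraints from $x_0$ for all such noise, even with access to the model and the state, then $|x_0|_{\mathcal X_\infty}\le1-c'\min\{\bar w,\bar v\}$.

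*Proof.* 1) For small $\varepsilon$, Lemma 1 gives $\sigma\ge c_1\sigma_{\rm d}/2$ and $\Delta=O(\varepsilon)$. Hence $s<s_0$ and $s_0+\Delta\le e':=(1/\gamma+e^\star)/2$, and Theorem 2 applies with fixed $\rho$ and $\kappa$. For large $c$ we have $\kappa^{k_0}\le\varepsilon$. Lemma 2 then gives $\Omega_{k_0}\supseteq(1-O(\varepsilon))\mathcal S(0)$.

Let $\xi'\in\mathcal B_T$ be the noise-free window with the same inputs and the same $x_{-T}$ as $\xi_0$. Both $\xi'-\xi_0$ and $F\xi'-x_0$ are $O(\bar e)$. By (15), $|\xi'|_{\mathcal S(0)}=\max\{|\xi'|_\Xi,|F\xi'|_{\mathcal X_\infty}\}$. All three gauges are Lipschitz, so $|\xi_0|_{\mathcal S(0)}\le1-c\varepsilon+O(\varepsilon)$. The implied constants do not depend on $c$. Thus $\xi_0\in\Omega_{k_0}$ when $c$ is large enough.

2) Setting all noise after time zero to zero shows that
$$Cx_0+Du_0+\bar v\mathbb B\subseteq\mathcal Y,\qquad Ax_0+Bu_0+\bar w\mathbb B\subseteq\mathcal X_\infty.$$
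Hence $\mathcal X_\infty$ contains the ball about $x_0$ of radius $\min\{\bar w,\bar v\}/\max\{\|A\|,\|C\|\}$. The claim follows because $\mathcal X_\infty$ is bounded. ∎

The two losses have the same order when $\bar w$ and $\bar v$ are comparable and $\sigma_{\rm d}/\sqrt{T_{\rm d}}$ is bounded below. The next result shows that, in the noise-free limit, the added constraint does not override the state-weighted cost.

**Corollary 2.** Let $\xi\in\mathcal B_T\cap\operatorname{int}\mathcal S(0)$ and let $\Lambda$ be nonsingular. Consider the model-based MPC at the state $F\xi$ with horizon $N$, constraints $\mathcal Z$, and weights $\Lambda^\top Q\Lambda$, $R$, and $\Lambda^\top P\Lambda$. Suppose that its optimal input sequence $\mathbf u^\circ$ leads to a next state in $\mathcal X_\infty$. Take any sequence of designs as in Lemma 5 with $\Delta\to0$, $s\to0$, $\kappa^{k_0}\to0$, $\hat E\to\Lambda F$, and $\xi_0\to\xi$. Then the optimal input sequence of (10) at $k=0$ converges to $\mathbf u^\circ$.

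*Proof.* Let $\mathcal F$ be the set of pairs $(\xi',\mathbf u)$ such that $\operatorname{col}(\xi',u_0)\in\mathcal M(0)$ and the $N$-step prediction with $\Theta$ stays in $\mathcal Z$. This compact convex set contains the origin, projects onto $\mathcal S(0)$, and contains $(\xi,\mathbf u^\circ)$ by (15). By (9), $\hat\Theta\to\Theta$. Together with Lemmas 2 and 5, this shows that for each $\nu\in(0,1)$ all points of $\nu\mathcal F$ are eventually feasible in (10).

Choose $\lambda\in(0,1)$ with $\xi\in\operatorname{int}\lambda\mathcal S(0)$, and fix $\mu\in(0,1)$. Eventually $\xi_0=(1-\mu)\xi+\mu\xi'$ for some $(\xi',\mathbf u')\in\lambda\mathcal F$. Taking $\nu=1-\mu+\mu\lambda$ shows that $(1-\mu)\mathbf u^\circ+\mu\mathbf u'$ is eventually feasible.

Since $\mu$ is arbitrary, the upper limit of the optimal values is at most the model-based value. Every cluster point of the bounded optimizers is feasible for the model-based problem, and hence equals its unique optimizer $\mathbf u^\circ$. ∎

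### C. Lower Bounds

**Theorem 3.** Call a controller *safe* from $\xi_0\in\Xi$ if it satisfies the constraints for all residuals with $\|e_k\|\le\bar e$.

1. A safe controller has $\xi_0\in\mathcal S(\bar e)$ and $\phi_k\in\mathcal M(\bar e)$ for all $k$. If it also achieves $z_k\to0$ when $e\equiv0$, then $\bar e\le e^\star$.
2. Let $\bar e>0$. If a controller achieves $|z_k|_{\mathcal Z}\le\gamma\max_{0\le i\le k}\|e_i\|$ from $\xi_0=0$ for all $k$ and all such residuals, then $\gamma\ge1/e^\star$.
3. For all $\bar e\in(0,\frac12]$ and $h\in(0,\frac12)$, there are constraint sets, two first-order plants, one record, and one window $\xi_0$ with the following properties. For both plants, the record satisfies Assumption 1 with the same $\Delta\in(0,9h)$, and
$$\bar e+\Delta/60<e^\star,\qquad \xi_0\in\tfrac12\,\mathcal S(\bar e+\Delta/60).$$
However, no controller is safe from $\xi_0$ for both plants.

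*Proof.* 1) The inclusions follow by restarting the controller at time $k+1$. If $\phi_k\to0$, then $0\in\mathcal M(\bar e)$ because this set is closed.

2) Taking $e_0=0$ shows that $u_0=0$, and taking $e_0\ne0$ shows that $\gamma>0$. Multiplying all signals by $1/(\gamma\bar e)$ gives a controller with $\phi_0=0$ that satisfies the constraints at noise level $1/\gamma$. Hence $1/\gamma\le e^\star$.

3) Let $T=1$ and $b_\pm=\frac12\pm h$, and consider the plants $x_{k+1}=b_\pm u_k$, $y_k=x_k+u_k+v_k$. Equation (2) reads
$$y_k=b_\pm u_{k-1}+u_k+G_\pm e_k,\qquad G_\pm=(2+b_\pm^2)^{1/2}\in(\sqrt2,\sqrt3).$$
Take $\mathcal U=[-1,1]$, $\mathcal Z_0=[-1,1]^2$, and $\mathcal Y=[-\bar y,\bar y]$ with $\bar y=G_+\bar e+h/4<1$. Then $\bar z\le2$.

Let $u^{\rm d}$ repeat the pattern $a(1,1,1,-1)$ with $a=\bar e/h$, and let $y^{\rm d}_k=u^{\rm d}_k+u^{\rm d}_{k-1}/2$. Choose the number $J$ of columns of $H$ divisible by four. Either plant generates this record with $|v_k|=\bar e$. Changing only the last row of $H$ shows that $\delta=\sqrt J\,\bar e$ is admissible for both.

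The three rows formed by $u^{\rm d}_{k-2}$, $u^{\rm d}_{k-1}$, and $u^{\rm d}_k$ are orthogonal with norm $a\sqrt J$. The matrix $Z$ is obtained from them by multiplication with
$$\begin{bmatrix}0&1&0\\ \frac12&1&0\\0&0&1\end{bmatrix}.$$
Its upper block has determinant $-\frac12$ and Frobenius norm $\frac32$, so its smallest singular value is at least $\frac13$. Hence $\sigma\ge a\sqrt J/3$ and $\Delta\le6\sqrt2\,h$.

With the plant known, the feedback $u_k=-b_\pm u_{k-1}$ gives $y_k=G_\pm e_k$. So both plants have $\mathcal S(t)=\Xi$ and $0\in\mathcal M(t)$ at the level
$$t=\bar y/G_+>\bar e+h/(4\sqrt3)>\bar e+\Delta/60.$$

Finally, let $\xi_0=\operatorname{col}(\frac12,0)$. For any $u_0$, the largest and smallest values of $y_0$ over the two plants differ by $h+(G_++G_-)\bar e$. This exceeds $2\bar y$ by $h/2-(G_+-G_-)\bar e$. The excess is positive, since $G_+-G_-=2h/(G_++G_-)<h$ and $\bar e\le\frac12$. ∎

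## V. Implementation

The projections in Algorithm 1 can create exponentially many facets, and the choice $s=\bar e+\Delta$ requires noise bounds. We address the two issues in turn.

### A. A Certificate Without Projections

Let $K_c$ stabilize the estimated dynamics $\xi^+=f(\phi,\hat\Theta\phi)$. Let $\mathcal E$ be a Lyapunov ellipsoid that the closed loop maps into $\lambda\mathcal E$, with $\lambda\in(0,1)$. Scale it so that $\mathcal E\subseteq\Xi$, $K_c\mathcal E\subseteq\mathcal U$, and $\hat\Theta\operatorname{col}(I,K_c)\mathcal E\subseteq\frac12\mathcal Y$. Choose $\rho\in(\lambda,1)$ and $s_0>0$ with
$$s_0\hat G\mathbb B\subseteq\tfrac12\mathcal Y,\qquad f(0,s_0\hat G\mathbb B)\subseteq(\rho-\lambda)\mathcal E.$$
Define
$$\mathcal N_0=\{\phi\in\Xi\times\mathcal U:\hat\Theta\phi\in\tfrac12\mathcal Y,\ f(\phi,\hat\Theta\phi)\in\lambda\mathcal E\},\qquad \mathcal N_j=\hat{\mathcal C}(\pi\mathcal N_{j-1},0).$$

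**Corollary 3.** Let Assumption 1 hold with $\Delta<e^\star$, and let $0\le s\le s_0$. The sets $\mathcal K_j=(1-s/s_0)\mathcal N_j+(s/s_0)\mathcal N_0$ form a certificate. If $\Xi\subseteq\alpha\mathcal E$ and $\kappa$ is as in Lemma 5, then
$$\mathcal K_j\supseteq(1-s/s_0)(1-\kappa^j)(1-\Delta/e^\star)\,\mathcal M(0).$$

*Proof.* We have $\mathcal K_0=\mathcal N_0$, $\mathcal E\subseteq\Omega_0$, and $0\in\mathcal N_0\subseteq\hat{\mathcal C}(\rho\mathcal E,s_0)$. This gives the first condition in (11). The second follows from (6) with levels $0$ and $s_0$. Lemma 5 with margin zero gives $\mathcal N_j\supseteq(1-\kappa^j)\mathcal M(\Delta)$, and Lemma 2 completes the proof. ∎

Membership in $\mathcal N_j$ means that some admissible $j$-step prediction ends in $\mathcal N_0$. With this prediction as an auxiliary variable, (10) is a convex program with $O(N+k_0)$ stages and at most two quadratic constraints.

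The true window dynamics are stabilizable (Appendix B), so the LQR solution with identity weights is continuous at $\hat\Theta=\Theta$. Using it, one can keep $s_0$, $1-\rho$, and $1-\kappa$ bounded away from zero as $\Delta\to0$. The region in Corollary 1 is thus retained, with a different $c$ and with $k_0=O(\log(1/\varepsilon))$. We do not claim a near-optimal gain or noise threshold for this variant.

### B. Tuning Without a Noise Bound

Fix $k_0$ and a polytope $\mathcal K_0$ as in Lemma 5, and write $\Omega_j(s)$ for the sets of Step 3. Facets move linearly with $s$, so the pairs $(\xi,s)$ with $s\in[0,s_0]$ and $\xi\in\Omega_{k_0}(s)$ form a polytope. At time zero, select the largest $s$ with $\xi_0\in\Omega_{k_0}(s)$. This rule uses neither $\bar e$ nor $\delta$.

**Corollary 4.** Suppose that Assumption 1 holds for some, possibly unknown, $\bar e$ and $\delta$ with $\bar e+\Delta<s_0$ and $\xi_0\in(1-\kappa^{k_0})\mathcal S(\bar e+2\Delta)$. Then the rule is well defined and the conclusions of Theorem 1 hold.

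*Proof.* Lemma 5 gives $\xi_0\in\Omega_{k_0}(\bar e+\Delta)$, so the selected margin is at least $\bar e+\Delta$. ∎

## VI. Examples

Both examples are solved in closed form.

### A. Loss of Feasibility With a Constant Margin

This example shows that the unmodified scheme of [1] cannot satisfy Corollary 1. Take
$$A=\tfrac15\begin{bmatrix}3&4\\-4&3\end{bmatrix},\qquad B=I,\qquad C=[\,1\ \ 0\,],\qquad D=0,$$
with $T=N=2$, $\mathcal U=[-5,5]^2$, $\mathcal Y=[-1,1]$, and exact, persistently exciting offline data. In physical coordinates, use identity stage weights, terminal weight $50I$, and terminal gain $-A$. Let $x_0=(0,5)^\top$ be reached from rest by $u_{-1}=x_0$. The input $u_0=-Ax_0$ gives cost $50$, so $x_0$ lies in the noise-free region of [1, Thm. 2].

The scheme of [1] imposes $|y_{i|k}|\le1-s$ for $i=0,1$, with $s\in[0,1)$. After $u_1$ is eliminated, its cost is
$$25+\|x_1-(4,3)^\top\|^2+\tfrac{101}{51}\|x_1\|^2.$$
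The constrained minimizer is $x_1=(1-s,\frac{153}{152})^\top$, and the input constraints are inactive.

By the Cayley–Hamilton theorem, the predicted current output is $\frac65y_{k-1}-y_{k-2}$ plus input terms. A single measurement error $v_0>0$ therefore gives $y_{0|1}=1-s+\frac65v_0$. The problem is infeasible at $k=1$, for every such margin and however small $v_0$ is.

In contrast, $x_0\in\frac45\mathcal X_\infty$, and $\xi_0\in\frac12\Xi$ if $\mathcal Z_0=2\mathcal Z$. Corollary 1 covers this initial condition for all small noise.

### B. A Scalar Unstable Plant

Let $A=2$, $B=C=1$, $D=0$, $T=1$, $\mathcal U=[-1,1]$, and $\mathcal Y=[-2,2]$. Then $G=\sqrt6$, and $\eta_k=F\xi_k=u_{k-1}+2y_{k-1}$ obeys
$$\eta_{k+1}=2\eta_k+u_k+2\sqrt6\,e_k.$$
The interval $|\eta|\le a$ can be made invariant at level $s$ exactly when $2\sqrt6\,s\le a\le1-2\sqrt6\,s$, and the output constraint is then inactive. Hence $e^\star=1/(4\sqrt6)$. If $\bar e+2\Delta<e^\star$, Theorem 2 covers the windows in $(1-\kappa^{k_0})\Xi$ with
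$$|\eta_0|\le(1-\kappa^{k_0})\big(1-2\sqrt6\,(\bar e+2\Delta)\big).$$
No controller is safe beyond $|\eta_0|=1-2\sqrt6\,\bar e$.

Without noise, $1-\eta_{k+1}\le2(1-\eta_k)$ for every admissible input. Moving from $\eta_0=1-\varepsilon$ to $\eta\le\frac12$ thus takes at least $\log_2(1/(2\varepsilon))$ steps. The logarithmic order of $k_0$ in Corollary 1 is therefore necessary in general.

## VII. Conclusions

For linear plants of known order with compact polytopic constraints and bounded residuals, using noisy data in place of the model costs at most an additive shift $2\Delta$ of the noise level, apart from an arbitrarily small slack. This holds simultaneously for the tolerable noise, the region of attraction, and the peak gain, and the order of the shift in the region bound cannot be improved. Under the noise model of [1], the local guarantee extends to the maximal noise-free region up to a linear loss. The best constant in the shift remains open, as does an exact comparison for separate bounds on $w$ and $v$.

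## Appendix

### A. Proof of Lemma 1

1) Compare $\zeta_k$ with the noise-free response to the same inputs from $x_{k-T}$. Each of the $L$ outputs differs by at most $\bar v+\bar w\sum_{i<T}\|CA^i\|$. So $\zeta_k$ lies within $\bar e$ of $\mathcal B_L$, which is contained in the graph of $\Theta$. Treating each column of $H$ separately gives $\delta$.

For the bound on $\sigma$, which is in the spirit of [25], let $\sum_{i=0}^n\chi_i\lambda^i$ be the monic characteristic polynomial of $A$. Write $\tilde x_t=\sum_i\chi_ix_{t+i}$, and filter the other signals likewise. The filtered signals satisfy (1). The Cayley–Hamilton theorem gives
$$\tilde x_t=\sum_{i=0}^{n-1}A_i(Bu_{t+i}+w_{t+i}),\qquad A_i=\sum_{j>i}\chi_jA^{j-1-i}.$$
By controllability, $[A_0B\ \cdots\ A_{n-1}B]$ has rank $n$. Since $\chi_n=1$, the noise-free map
$$u_{[t,t+T+n]}\mapsto(\tilde x_t,\tilde u_t,\dots,\tilde u_{t+T})$$
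is block triangular and onto $\mathbb R^r$. By observability, the noise-free map from this vector to $\tilde\phi_{t+T}$ is injective. Hence $\tilde\phi_{t+T}=Mu_{[t,t+T+n]}+\nu_t$ for a fixed matrix $M$ of rank $r$. Here $\|\nu_t\|\le c\bar e$ for a fixed $c$, because $\bar v\le\bar e$ and $\bar w\le\bar e/\|C\|$.

Collecting columns gives $Z\Gamma=MH_{L+n}(u^{\rm d})+W$, where $\Gamma$ is the Toeplitz matrix of the filter, $\|\Gamma\|\le\sum_i|\chi_i|$, and $\|W\|\le c\sqrt{T_{\rm d}}\,\bar e$. Weyl's inequality yields
$$\sigma\sum_i|\chi_i|\ge\sigma_r(M)\,\sigma_{\rm d}-c\sqrt{T_{\rm d}}\,\bar e.$$

2) Let $\Pi$ be the orthogonal projector onto $\mathcal B_T^\perp$, and put $q_k=\Pi\xi_k$. The whole space is the orthogonal sum of $\mathcal B_L$, $\mathcal A^\perp\times\{0\}$, and the complement $\mathcal V$ of the graph of $\Theta$. Accordingly,
$$\zeta_k=b_k+\operatorname{col}(q_k,0)+a_k,\qquad b_k\in\mathcal B_L,\quad \|a_k\|=\|e_k\|.$$
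Deleting the oldest sample maps $\mathcal B_L$ into $\mathcal B_T$. Doing so and applying $\Pi$ gives, for any $\xi_0$,
$$q_{k+1}=\Phi q_k+a_k',\qquad \|a_k'\|\le\|e_k\|,\qquad \Phi=\Pi S\Pi, \tag{16}$$
where $S$ is the nilpotent shift on $T$ blocks.

We use two facts about the numerical radius $\omega(\cdot)$ [27]: $\omega(S)=\cos(\pi/L)$, and $\|\Phi^j\|\le2\omega(\Phi)^j$ for every matrix $\Phi$. Since $\omega(\Phi)\le\omega(S)$ and $1-\cos(\pi/L)\ge2/L^2$, we obtain $\sum_{j\ge0}\|\Phi^j\|\le L^2$. If $q_0=0$, then $\|q_k\|\le L^2\bar e$, which proves the distance bound.

Finally, set $x_k=F\xi_k$ and define $w_k$ and $v_k$ by (1). They are fixed linear functions of $\zeta_k$ that vanish on $\mathcal B_L$, which gives $c_3$. ∎

### B. Proof of Lemma 2

We first show that $\xi^+=f(\phi,\Theta\phi)$ is stabilizable. Suppose that $a^*\xi^+=\mu\,a^*\xi$ for all $\xi$ and $u$, with $|\mu|\ge1$. Every window in $\mathcal B_T$ can be steered to zero, so $a\perp\mathcal B_T$. Then (16) gives $\mu^ka^*\xi_0=a^*q_k\to0$ for every $\xi_0$, and hence $a=0$. The PBH test gives stabilizability.

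Take a stabilizing gain $K_c$ and a sufficiently small Lyapunov ellipsoid $\mathcal E$. There are $\lambda_0\in(0,1)$ and $s_1>0$ such that
$$\operatorname{col}(\xi,K_c\xi)\in\mathcal C(\lambda_0\mathcal E,s_1)\quad\text{for all }\xi\in\mathcal E.$$
Thus $\mathcal E\subseteq\mathcal S(s_1)\subseteq\mathcal S(0)$ and $0\in\mathcal M(s_1)$, so $e^\star>0$. Since $G\succeq I$ and $\mathcal Y$ is bounded, $e^\star<\infty$.

Now let $s<s'<e^\star$ and $t=s/s'$. By monotonicity, $0\in\mathcal M(s')$.

1) Put $\mathcal X=t\mathcal S(s')+(1-t)\mathcal S(0)$. By (6),
$$t\mathcal M(s')+(1-t)\mathcal M(0)\subseteq\mathcal C(\mathcal X,s).$$
Projecting gives $\mathcal X\subseteq\pi\mathcal C(\mathcal X,s)$, so $\mathcal X\subseteq\mathcal S(s)$. Hence $(1-t)\mathcal M(0)\subseteq\mathcal M(s)$. Let $s'\uparrow e^\star$ and use that $\mathcal M(s)$ is closed.

2) Put $\Omega=t\mathcal S(s')+(1-t)\mathcal E$ and $\mathcal X=t\mathcal S(s')+(1-t)\lambda_0\mathcal E$. Then $0\in\operatorname{int}\Omega$, and (6) gives $\Omega\subseteq\pi\mathcal C(\mathcal X,s)$ and $0\in\mathcal C(\mathcal X,s)$. Choose $\alpha$ with $\Xi\subseteq\alpha\mathcal E$. For $\lambda<1$ close enough to one, $(1-\lambda)t\alpha\le(1-t)(\lambda-\lambda_0)$, and therefore
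$$\mathcal X\subseteq\lambda t\,\mathcal S(s')+\big((1-\lambda)t\alpha+(1-t)\lambda_0\big)\mathcal E\subseteq\lambda\Omega.$$
The claim follows by monotonicity of $\mathcal C$. ∎
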